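# Optimal Coresets for the Regularization Path of Ridge and $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even $p$, an accurate coreset with $O(d^p)$ points returns the same $\ell_p$-regularized $\ell_p$ regression model as the full data, for every regularization parameter $\lambda$. We study how far this size can be reduced if the returned models need only be within a factor $1+\varepsilon$ of optimal, simultaneously for all $\lambda\ge\lambda_0$. For ridge regression we determine the worst-case size up to absolute constants. With $\kappa=\|X\|^2/\lambda_0$, it is $\Theta(\min\{d^2,dT\})$, where $T=\log\kappa\cdot\log\big(1+\frac1{\varepsilon\log\kappa}\big)$ for $\kappa\ge e$ and $T=\log(1/\varepsilon)/\log(8/\kappa)$ for $2\varepsilon\le\kappa<e$. The dependence on $\varepsilon$ is exponentially better than that given by spectral sparsification, and the formula shows how much regularization shrinks a coreset. For every even $p\ge4$ we show that no such improvement exists: $\Omega_p(d^p)$ points are necessary already at $\varepsilon=1/\mathrm{poly}(d)$.

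**Keywords:** Accurate Coreset · Regularized Regression · Regularization Path · Lower Bounds

## 1 Introduction

An accurate coreset is a weighted subset of the data whose loss equals the full loss at every query. For least squares, $O(d^2)$ points suffice in dimension $d$ [2]. Ranjan and Shit [1] extended this to $O(d^p)$ points for $\ell_p$-regularized $\ell_p$ regression with even $p$, and argued that the size should fall as the regularization grows.

A main use of these coresets is tuning, since one subset can replace the data for every value of $\lambda$. For this purpose the loss at an arbitrary query is irrelevant. What matters is the trained model at each $\lambda$, and only up to a small error. We ask how many points this requires.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $y\in\mathbb R^n$, and let $p$ be even. For weights $s\in\mathbb R^n_{\ge0}$ and $\lambda>0$, put
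$$L^s_\lambda(w)=\sum_{i=1}^n s_i(x_i^\top w-y_i)^p+\lambda\|w\|_p^p ,$$
and let $w^s_\lambda$ be its unique minimizer. We omit the superscript when $s=\mathbf 1$. After rescaling $X$, we may assume that the smallest parameter of interest is $\lambda_0=1$.

**Definition (Path coreset).** The vector $s$ is an *$\varepsilon$-path coreset* if
$$L_\lambda(w_\lambda^s)\le(1+\varepsilon)L_\lambda(w_\lambda)\qquad\text{for every }\lambda\ge1 .$$
Its size is the number of its nonzero entries.

For $p=2$, let $m(d,\kappa,\varepsilon)$ be the least $m$ such that every dataset in $\mathbb R^d$ with $\|X\|^2\le\kappa$ has an $\varepsilon$-path coreset of size at most $m$. Smaller $\kappa$ means stronger regularization. Define
$$T=T(\kappa,\varepsilon)=\begin{cases}\log\kappa\cdot\log\Big(1+\dfrac1{\varepsilon\log\kappa}\Big),&\kappa\ge e,\\[3mm] \dfrac{\log(1/\varepsilon)}{\log(8/\kappa)},&2\varepsilon\le\kappa<e.\end{cases}$$

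We prove the following.

- **A smaller coreset for ridge regression.** Algorithm 1 gives $m(d,\kappa,\varepsilon)=O(d\min\{d,T\})$ (Theorem 4). The best bound we know to follow from earlier work is $O(\min\{d^2,d/\varepsilon\})$. If $\kappa$ and $1/\varepsilon$ are polynomial in $d$, the new size is $O(d\log^2d)$.
- **A matching lower bound.** For all $d\ge1$, $\varepsilon\le1/2$ and $\kappa\ge2\varepsilon$, we have $m(d,\kappa,\varepsilon)=\Omega(d\min\{d,T\})$ (Theorem 8). For fixed $\kappa$, the size $d^2$ of an accurate coreset is therefore necessary exactly when $\varepsilon=e^{-\Omega(d)}$. The dependence on $\kappa$ cannot be removed: the answer is $\Theta(\min\{d^2,d/\varepsilon\})$ once $\kappa\ge e^{1/\varepsilon}$.
- **No improvement for $p\ge4$.** For every even $p\ge4$ and all large $d$, there is a dataset with $\|X\|\le1$ on which every $d^{-C_p}$-path coreset has at least $\lfloor d/(4p)\rfloor^p$ points (Theorem 11). So the $O(d^p)$ bound of [1] is optimal even for this much weaker guarantee. With the same parameters, ridge regression needs only $\Theta(d\log d)$ points.

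## 2 Preliminary

### 2.1 Notations

Logarithms are natural and $[r]=\{1,\dots,r\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Implicit constants are absolute unless they carry the subscript $p$. For odd $q$, $x^{1/q}$ denotes the real $q$-th root. The residual and the excess loss are
$$\rho_\lambda=y-Xw_\lambda,\qquad \Delta_\lambda=L_\lambda(w^s_\lambda)-L_\lambda(w_\lambda).$$
For $p=2$ we use the standard identities
$$X^\top\rho_\lambda=\lambda w_\lambda,\qquad \rho_\lambda=\lambda(XX^\top+\lambda I)^{-1}y,\qquad L_\lambda(w_\lambda)=y^\top\rho_\lambda, \tag{1}$$
$$\Delta_\lambda=(w^s_\lambda-w_\lambda)^\top(X^\top X+\lambda I)(w^s_\lambda-w_\lambda). \tag{2}$$
By (1), $L_\lambda(0)\le(1+\kappa)L_\lambda(w_\lambda)$ for $\lambda\ge1$. So the empty set is a path coreset when $\kappa\le\varepsilon$. For ridge regression we assume from now on that $0<\varepsilon\le1/2$ and $\kappa\ge2\varepsilon$. In this range $T\ge1/3$.

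### 2.2 Related Work

Four lines of work are relevant.

- *Accurate coresets* [1, 2, 3] apply Carathéodory's theorem to a kernelization of the data, here the tensors $(x_i,y_i)^{\otimes p}$. This gives a $0$-path coreset with at most $\binom{d+p}p+1$ points. In [1] the authors also state a bound of statistical-dimension type, for a variant that fixes $\lambda$ and reweights the penalty. We do not use that bound. Our coresets keep the penalty unchanged and serve all $\lambda$ at once.
- *Approximate coresets* have size polynomial in $1/\varepsilon$. Spectral sparsification [4] was applied to regression in [5]. With distortion $\Theta(\sqrt\varepsilon)$ it gives ridge path coresets of size $O(d/\varepsilon)$. Kacham and Woodruff [6] obtain $\Theta(\mathrm{sd}_\lambda/\varepsilon)$ for ridge regression with one $\lambda$ and many response vectors, where $\mathrm{sd}_\lambda$ is the statistical dimension. Our lower bounds use a single response vector. For even $p$, $O_p(d^{p/2}/\varepsilon^2)$ points preserve all losses [7]; see also [8, 9].
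- *Data selection* [10] asks only that the trained model be preserved. It treats a single objective, for which $O(d)$ weighted points give the exact regression solution.
- *Regularization paths* of ridge regression can be computed from short expansions [11]. The rational approximation we use goes back to Zolotarev and Newman [12, 13]. Model reduction uses both geometrically spaced parameter values [14] and sparse nonnegative weights fitted at sample parameters [15], and our upper bound is in the same spirit. Lasso paths can have exponentially many pieces [16], but the number of pieces does not bound coreset size from below. Our construction for $p\ge4$ borrows two ideas from neural networks: an energy with geometrically decaying layer weights simulates a feed-forward network [17], and depth multiplies oscillations [18].

## 3 Path Coreset

Carathéodory's theorem preserves a sum of vectors exactly. We need a version that also preserves a covariance matrix approximately. It follows from the next result of Lau, Wang and Zhou [19, Theorem 1.1], which builds on [20, 21].

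**Theorem 1.** *Let $A_1,\dots,A_m$ be positive semidefinite $k\times k$ matrices with $\sum_iA_i\preceq I$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. A deterministic polynomial time algorithm finds $\chi\in\mathcal H\cap[-1,1]^m$ with $\Omega(m)$ coordinates in $\{-1,1\}$ and $\|\sum_i\chi_iA_i\|\le16\sqrt{k/m}$.*

The usual iteration of this theorem, given in Appendix A, yields the following.

**Lemma 2.** *Let $u_1,\dots,u_n\in\mathbb R^k$ satisfy $\sum_iu_iu_i^\top=I$, let $g_1,\dots,g_n\in\mathbb R^b$, and let $0<\delta\le1/2$. There is $s\ge0$ with $O(b+k/\delta^2)$ nonzero entries such that*
$$\sum_is_ig_i=\sum_ig_i\qquad\text{and}\qquad\Big\|\sum_i(s_i-1)u_iu_i^\top\Big\|\le\delta .$$

### 3.1 Warm up: A Single Parameter

Fix $\lambda$. Comparing gradients shows that $w^s_\lambda=w_\lambda$ if and only if
$$\sum_i(s_i-1)\,\rho_\lambda(i)^{p-1}x_i=0 .$$
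These are $d$ linear equations in $s$, so $d+1$ points suffice by Carathéodory's theorem (compare [10]). In the same way, $dt+1$ points reproduce the models at $t$ given parameters. The question is how many parameters it takes to control the whole path. Few are needed when $p=2$. When $p\ge4$, the path can impose $\Omega_p(d^p)$ independent and well-conditioned equations.

### 3.2 Ridge Regression

#### 3.2.1 Coreset Construction

For distinct positive nodes $\tau_1,\dots,\tau_t$, define
$$B(x)=\prod_{k=1}^t\frac{x-\tau_k}{x+\tau_k},\qquad \zeta=\max_{1\le x\le1+\kappa}|B(x)| .$$
Each factor has absolute value at most $1$ on $[0,\infty)$. We allow $t=0$, in which case $\zeta=1$.

**Lemma 3.** *If $\|X\|^2\le\kappa$ and $\lambda\ge1$, then $\rho_\lambda$ is within distance $\zeta\|\rho_\lambda\|$ of the span of $\rho_{1+\tau_1},\dots,\rho_{1+\tau_t}$.*

*Proof.* Put $\mu=\lambda-1\ge0$. We may assume that $\mu$ is not a node. Since $B(\mu)B(-\mu)=1$, the rational function $(1-B(\mu)B(x))/(x+\mu)$ has no pole at $-\mu$. It vanishes at infinity and has at most simple poles at the points $-\tau_k$. Hence there are real $c_k$ with
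$$\frac1{x+\mu}-\sum_k\frac{c_k}{x+\tau_k}=\frac{B(\mu)B(x)}{x+\mu}.$$
Substitute $x=XX^\top+I$, whose spectrum lies in $[1,1+\kappa]$, and apply both sides to $\lambda y$. By (1), the left side becomes $\rho_\lambda$ minus an element of the span. The right side becomes $B(\mu)B(XX^\top+I)\rho_\lambda$, which has norm at most $\zeta\|\rho_\lambda\|$. ∎

The lemma lets us replace the $d^2$-dimensional kernelization by one of dimension $dt$.

> **Algorithm 1: Path Coreset for Ridge Regression**
>
> **Data:** $X$, $y$, nodes $\tau_1,\dots,\tau_t$, tolerance $\delta\le1/2$. **Result:** weights $s$.
>
> 1. Compute the residuals $\rho_{1+\tau_k}$ for $k\in[t]$.
> 2. For each $i$, set $g_i=\big(\rho_{1+\tau_1}(i)\,x_i,\dots,\rho_{1+\tau_t}(i)\,x_i\big)\in\mathbb R^{dt}$.
> 3. Compute a matrix $U$, with rows $u_i^\top$, whose columns are an orthonormal basis of the column space of $(X,y)$.
> 4. Return the weights of Lemma 2 for $(u_i)$, $(g_i)$ and $\delta$.

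**Algorithm Description.** Preserving the sum of the $g_i$ makes the trained model exact at the $t$ parameters $1+\tau_k$. The spectral condition keeps the interpolation error of Lemma 3 from being amplified at the other parameters. The output has $O(dt+d/\delta^2)$ points. The algorithm solves the full problem at the nodes, so the saving is in the amount of data kept for later training.

**Theorem 4.** $m(d,\kappa,\varepsilon)=O(d\min\{d,T\})$.

*Proof.* An accurate coreset gives $O(d^2)$, so it remains to prove $O(dT)$. Let $s$ be the output of Algorithm 1 and let $S=\operatorname{diag}(s)$. Then $\|U^\top(S-I)U\|\le\delta$, and $X^\top(S-I)\rho_{1+\tau_k}=0$ for all $k$.

Fix $\lambda\ge1$ and put $v=w^s_\lambda-w_\lambda$. By the normal equations and Lemma 3,
$$(X^\top SX+\lambda I)v=X^\top(S-I)\rho_\lambda=X^\top(S-I)\rho'$$
for some $\rho'$ in the column space of $U$ with $\|\rho'\|\le\zeta\|\rho_\lambda\|$. Take the inner product with $v$. Using $X^\top SX\succeq\frac12X^\top X$ and (2), we get
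$$\tfrac12\Delta_\lambda\le(Xv)^\top(S-I)\rho'\le\delta\,\|Xv\|\,\|\rho'\|\le\delta\zeta\sqrt{\Delta_\lambda}\,\|\rho_\lambda\| .$$
Thus $\Delta_\lambda\le4\delta^2\zeta^2L_\lambda(w_\lambda)$. We now choose the parameters so that $4\delta^2\zeta^2\le\varepsilon$ and $t+\delta^{-2}=O(T)$. Write $N=\log\kappa$.

*Case $\kappa<e$.* Take $\delta=1/2$ and any $t=\lceil T\rceil$ distinct nodes in $[1,1+\kappa]$. On this interval each factor of $B$ has absolute value at most $\kappa/(2+\kappa)\le\sqrt{\kappa/8}$. So $\zeta^2\le(\kappa/8)^t\le\varepsilon$.

*Case $\kappa\ge e$ and $\varepsilon N<1$.* Cover $[1,1+\kappa]$ by $\lceil N\rceil+1$ intervals $[e^j,e^{j+1}]$. Put $\ell=\lceil\log(1+1/(\varepsilon N))\rceil$ distinct nodes in the interior of each. A node in the same interval as $x$ contributes a factor of absolute value at most $(e-1)/(e+1)<e^{-1/2}$ to $B(x)$. So $\zeta^2\le e^{-\ell}\le\varepsilon N$. Take $\delta^2=1/(4N)$.

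*Case $\kappa\ge e$ and $\varepsilon N\ge1$.* Here $T\ge(\log2)/\varepsilon$. Take $t=0$ and $\delta^2=\varepsilon/4$. ∎

Step 4 can be replaced by the Carathéodory routine used in [1, 2], at a small cost. Append the coordinate $\|u_i\|^2$ to $g_i$. The trace of $U^\top SU$ is then preserved, so $\|U^\top(S-I)U\|\le d$. Also $X^\top SX+\lambda I\succeq(X^\top X+\lambda I)/(1+\kappa)$. The same proof gives $\Delta_\lambda\le(1+\kappa)^2d^2\zeta^2L_\lambda(w_\lambda)$, and hence a coreset of size $O\big(d\log(2+\kappa)\log(d(2+\kappa)/\varepsilon)\big)$.

#### 3.2.2 Lower Bound

We build datasets whose path determines their covariance matrix in a stable way, and whose covariance matrix cannot be matched by half of the points. For the second property we use the complete graph, the usual hard instance for sparsification [4].

A *block* of dimension $r$ is specified by a matrix $D=\operatorname{diag}(a_1,\dots,a_r)$ with $a_j>0$, a nonzero vector $c\in\mathbb R^r$, and test parameters $\lambda_1,\dots,\lambda_r\ge1$. Let the columns of $Q\in\mathbb R^{(r+1)\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $U$ have the $\binom{r+1}2$ rows $(e_i-e_j)^\top Q/\sqrt{r+1}$ with $i<j$, so that $U^\top U=I$. The data of the block are
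$$X=UD^{1/2},\qquad y=Uc .$$
For weights $s$, put $E=U^\top(S-I)U$. We call the block *$\varepsilon$-rigid* if $\|E\|_F\le1/2$ holds for every $s\ge0$ that satisfies
$$\sum_{k=1}^r\frac{\Delta_{\lambda_k}}{L_{\lambda_k}(w_{\lambda_k})}\le2r\varepsilon. \tag{3}$$

**Lemma 5.** *If there is an $\varepsilon$-rigid block with $r\le d$ and $\max_ja_j\le\kappa$, then $m(d,\kappa,\varepsilon)\ge dr/16$. Moreover, $m(d,\kappa,\varepsilon)\ge d/2$ always holds.*

*Proof.* The matrix $QEQ^\top$ has the same Frobenius norm as $E$, and its off-diagonal entries are $(1-s_{ij})/(r+1)$. So $\|E\|_F\le1/2$ allows at most $(r+1)^2/8\le r(r+1)/4$ zero weights. At least $r^2/4$ points of the block are then kept.

Place $b=\lfloor d/r\rfloor\ge d/(2r)$ copies of the block on disjoint sets of coordinates, and pad with zero columns. Both the full and the weighted problem split over the copies. For an $\varepsilon$-path coreset, the left sides of (3) therefore sum over the copies to at most $br\varepsilon$. At least $b/2$ copies satisfy (3), and together they keep at least $br^2/8\ge dr/16$ points.

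For the last claim, take $X=\sqrt a\,I_d$ with $a=\min\{\kappa,1\}\ge2\varepsilon$, and take $y=\mathbf 1$ and $\lambda=1$. The optimal loss is $d/(1+a)$. Each omitted point forces a coordinate of the model to zero and adds $a/(1+a)$ to the loss. So at most $\varepsilon d/a\le d/2$ points are omitted. ∎

To prove rigidity we express $E$ through the path. The formulas below are exact, so we need no prior bound on the weights. Put $v_\lambda=c-D^{1/2}w_\lambda$ and $v^s_\lambda=c-D^{1/2}w^s_\lambda$. Then
$$v_\lambda(j)=\frac{\lambda c_j}{a_j+\lambda},\qquad L_\lambda(w_\lambda)=\sum_j\frac{\lambda c_j^2}{a_j+\lambda}.$$
The two normal equations are $D^{1/2}v_\lambda=\lambda w_\lambda$ and $D^{1/2}(I+E)v_\lambda^s=\lambda w^s_\lambda$. Subtracting them gives $D^{1/2}Ev^s_\lambda=(D+\lambda I)(w^s_\lambda-w_\lambda)$. By (2),
$$\Delta_\lambda=\sum_j\frac{a_j}{a_j+\lambda}(Ev^s_\lambda)_j^2,\qquad\|v^s_\lambda-v_\lambda\|^2\le\Delta_\lambda .$$

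Choose scale factors $\nu_k>0$. Let $R$ and $R^s$ be the $r\times r$ matrices with columns $v_{\lambda_k}/\nu_k$ and $v^s_{\lambda_k}/\nu_k$. Put $Z=ER^s$ and $\eta^2=\sum_k\Delta_{\lambda_k}/\nu_k^2$. We have shown that
$$\|R^s-R\|_F\le\eta,\qquad\sum_{j,k}\frac{a_j}{a_j+\lambda_k}Z_{jk}^2=\eta^2. \tag{4}$$
If $R$ is invertible, then also
$$E=ZR^{-1}-E(R^s-R)R^{-1}. \tag{5}$$

We first treat strong regularization.

**Lemma 6.** *If $\kappa<e$ and $\varepsilon\le(\kappa/8)^{35r}$, then there is an $\varepsilon$-rigid block of dimension $r$ with $\max_ja_j=\kappa$.*

*Proof.* Take $a_j=\kappa j/r$, $c=\mathbf 1$ and $\nu_k=\lambda_k=1+k/r$. Then $R_{jk}=1/(a_j+\lambda_k)$ is a Cauchy matrix, so
$$|(R^{-1})_{kj}|=\frac{\prod_l(a_j+\lambda_l)\prod_l(a_l+\lambda_k)}{(a_j+\lambda_k)\prod_{l\ne j}|a_j-a_l|\prod_{l\ne k}|\lambda_k-\lambda_l|}.$$
Every sum $a_j+\lambda_k$ lies in $[1,5]$, and
$$\prod_{l\ne j}\frac{|j-l|}r=\frac{(j-1)!\,(r-j)!}{r^{r-1}}\ge\frac{(r-1)!}{(2r)^{r-1}}\ge(2e)^{-r}.$$
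Hence
$$\|R^{-1}\|\le r\kappa\,(100e^2/\kappa)^r\le M:=(2100/\kappa)^r .$$
Note that $M\ge700^r$ and $M\ge5r/\kappa$. Also $M\le(8/\kappa)^{7r}$, so $\varepsilon\le M^{-5}$.

Suppose that (3) holds. Since $L_\lambda(w_\lambda)\le r$ and $\nu_k\ge1$, we get $\eta^2\le2r^2\varepsilon\le M^{-4}$. Every coefficient in (4) is at least $\kappa/(5r)\ge1/M$, so $\|Z\|_F\le\sqrt M\,\eta$. Now (5) gives $\|E\|_F\le M^{-1/2}+M^{-1}\|E\|_F$, and therefore $\|E\|_F\le1/2$. ∎

Weak regularization is harder, because the eigenvalues must spread over many scales. Then (4) says almost nothing about the entries $Z_{jk}$ with $a_j\ll\lambda_k$, and the argument above would lose a power of $\kappa$. We choose the labels so that $R^{-1}$ decays exponentially below its diagonal. The uncontrolled entries then barely affect the lower triangle of $E$, and the symmetry of $E$ takes care of the upper triangle.

**Lemma 7.** *If $0<h\le1$ and $r\varepsilon\le e^{-130/h}$, then there is an $\varepsilon$-rigid block of dimension $r$ with $\max_ja_j=e^{(r-1)h}$.*

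*Proof.* Take $a_j=\lambda_j=e^{(j-1)h}$ and $c_j=\nu_j=a_j^{1/4}$. Then
$$R_{jk}=f\big((j-k)h\big),\qquad f(x)=\frac{e^{x/4}}{1+e^x}.$$
Put $M=e^{10/h}$, so that $M\ge100/h$ and $r\varepsilon\le M^{-13}$. Suppose that (3) holds.

*Step 1: bounds on $\eta$ and $Z$.* We have
$$L_{\lambda_k}(w_{\lambda_k})\le\nu_k^2\sum_je^{-|j-k|h/2}\le5\nu_k^2/h .$$
So $\eta^2\le10r\varepsilon/h\le M^{-12}$. Since $0<f(x)\le e^{-|x|/4}$, every row sum and column sum of $R$ is at most $9/h$. Hence $\|R^s\|\le9/h+\eta\le M$, and $\|Z\|_F\le M\|E\|_F$.

*Step 2: $R$ is invertible.* Euler's integral gives
$$\hat f(\xi)=\int_{\mathbb R}f(x)e^{-i\xi x}\,dx=\frac{\pi}{\sin(\pi/4-i\pi\xi)},\qquad\operatorname{Re}\hat f(\xi)=\frac{\sqrt2\,\pi\cosh\pi\xi}{\cosh2\pi\xi}\ge e^{-\pi|\xi|}.$$
Let $z\in\mathbb R^r$. By Fourier inversion, and then Parseval's identity on $|\xi|\le\pi/h$,
$$z^\top Rz=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\hat f(\xi)\,\Big|\sum_jz_je^{ijh\xi}\Big|^2d\xi\ge\frac{e^{-\pi^2/h}}h\|z\|^2\ge\frac{\|z\|^2}M .$$
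Thus $P=R^{-1}$ exists and $\|P\|\le M$.

*Step 3: $P$ decays below the diagonal.* The identity $f(-x)=e^{x/2}f(x)$ says that $R^\top=D^{1/2}RD^{-1/2}$. Hence $P^\top=D^{1/2}PD^{-1/2}$, and
$$|P_{kl}|=e^{-(k-l)h/2}|P_{lk}|\le Me^{-(k-l)h/2}.$$
Put $J=80/h^2$, so that $e^{Jh/2}=M^4$. Let $P_1$ keep the entries $P_{kl}$ with $k-l\ge J$ and be zero elsewhere. Summing over its diagonals gives
$$\|P_1\|\le\frac{M\cdot M^{-4}}{1-e^{-h/2}}\le\frac3hM^{-3}\le M^{-2}.$$

*Step 4: the lower triangle of $E$.* Write $Z=Z_0+Z_1$, where $Z_1$ keeps the entries $Z_{jk}$ with $k-j\ge J$. On the remaining entries, the coefficient in (4) is at least $1/(1+e^{Jh})\ge M^{-8}/2$. So
$$\|Z_0\|_F\le\sqrt2M^4\eta\le\sqrt2M^{-2}.$$
If $l\le j$ and $k-j\ge J$, then $k-l\ge J$. Therefore $Z_1P$ and $Z_1P_1$ agree on and below the diagonal. Since $E$ is symmetric, its part on and below the diagonal has Frobenius norm at least $\|E\|_F/\sqrt2$. Restricting (5) to that part gives
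$$\frac{\|E\|_F}{\sqrt2}\le\|Z_0\|_F\|P\|+\|Z\|_F\|P_1\|+\eta\|P\|\,\|E\|_F\le\frac{\sqrt2}M+\frac2M\|E\|_F .$$
As $M\ge100$, it follows that $\|E\|_F\le1/2$. ∎

**Theorem 8.** *For all $d\ge1$, $0<\varepsilon\le1/2$ and $\kappa\ge2\varepsilon$,*
$$m(d,\kappa,\varepsilon)=\Theta\big(d\min\{d,T(\kappa,\varepsilon)\}\big).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, the last claim of Lemma 5 lets us assume that $T\ge e^{131}$. By the first claim, it suffices to find an $\varepsilon$-rigid block with $\max_ja_j\le\kappa$ whose dimension satisfies $r\le d$ and $r=\Omega(\min\{d,T\})$.

If $\kappa<e$, apply Lemma 6 with $r=\min\{d,\lfloor T/35\rfloor\}$. Otherwise let $N=\log\kappa\ge1$.

If $\varepsilon N\le e^{-131}$, define $h\in(0,1]$ by $\varepsilon N=e^{-131/h}$ and put $r=\min\{d,\lfloor N/h\rfloor\}$. Then $N/h=\Theta(T)$ and $rh\le N$. Also $r\varepsilon\le e^{-131/h}/h\le e^{-130/h}$, so Lemma 7 applies.

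If $\varepsilon N>e^{-131}$, put $h=1$ and $r=\min\{d,\lfloor e^{-131}/\varepsilon\rfloor\}$. Since $T\le1/\varepsilon$, we have $r\ge1$ and $r=\Omega(\min\{d,T\})$. Also $r\le N$ and $r\varepsilon\le e^{-130}$, so Lemma 7 applies again. ∎

### 3.3 $\ell_p$ Regularized $\ell_p$ Regression

Fix an even $p\ge4$ and put $q=p-1$. The optimality condition now expresses each coordinate of the model as a $q$-th root. We use this root as an activation function and make the regularization path evaluate a network with input $\lambda$.

A *network of size $K\ge2$* consists of at most $K$ real variables $u_v$, each assigned to a layer $\ell(v)\in\{0,\dots,p\}$. Each variable has a list $\mathcal F_v$ of affine forms in the variables of strictly earlier layers. There are at most $K$ forms in total. In each form, the absolute values of the coefficients, including the constant term, sum to at most $K$. For $0<\theta<1$, define
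$$\Phi_\lambda(u)=\sum_v\theta^{2\ell(v)}\Big[\frac1\theta\sum_{F\in\mathcal F_v}\big(F(u)-\theta u_v\big)^p+\lambda u_v^p\Big]. \tag{6}$$
In the coordinates $w_v=\theta^{2\ell(v)/p}u_v$, this is the loss $L_\lambda(w)$ of a dataset with one point for each form. Let $u(\lambda)$ and $u^s(\lambda)$ denote $w_\lambda$ and $w^s_\lambda$ in the coordinates $u$.

**Lemma 9.** *There is $C=C(p)$ such that the following hold whenever $\theta\le K^{-C}$.*

*(a) The dataset satisfies $\sum_{i,j}|X_{ij}|\le1$.*

*(b) The map $\lambda\mapsto u=u(\lambda)$ is continuous on $[1,2]$. On this interval $\|u\|_\infty\le K^{3p+3}$, and for every $v$,*
$$\Big|\lambda u_v^q-\sum_{F\in\mathcal F_v}F(u)^q\Big|\le\theta K^C .$$

*(c) If $s$ is an $\varepsilon$-path coreset with $\varepsilon\le\theta^{3p+2}$, then $\|u^s(\lambda)-u(\lambda)\|_\infty\le\theta$ for all $\lambda\in[1,2]$.*

*Proof.* (a) Consider the point of a form $F\in\mathcal F_v$. Its entry at $v$ has absolute value $\theta^{1-1/p}$. Its entry at an earlier variable is at most $\theta^{1/p}$ times the corresponding coefficient of $F$, in absolute value. So the total is at most $K(K+1)\theta^{1/p}\le1$.

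(b) Consider the box $|u_v|\le K^{3\ell(v)+3}$. On this box,
$$\frac{1}{p\,\theta^{2\ell(v)}}\frac{\partial\Phi_\lambda}{\partial u_v}=\lambda u_v^q-\sum_{F\in\mathcal F_v}F(u)^q+\mathrm{err}_v,\qquad|\mathrm{err}_v|\le\theta K^C\le1. \tag{7}$$
Indeed, all variables and forms are bounded by $K^{3p+4}$ on the box. So replacing each $(F-\theta u_v)^q$ by $F^q$ costs $\theta K^{O_p(1)}$. The only other terms come from forms in layers $\ell'>\ell(v)$, and these carry the factor $\theta^{2\ell'-1-2\ell(v)}\le\theta$.

For $F\in\mathcal F_v$ we have $|F(u)|\le K^{3\ell(v)+1}$ on the box. The sum in (7) is therefore at most $\frac12K^{(3\ell(v)+3)q}$ in absolute value. On a face $|u_v|=K^{3\ell(v)+3}$, the derivative (7) is thus nonzero and has the sign of $u_v$. So the minimizer over the box is an interior point, and by convexity it equals $u(\lambda)$. Setting (7) to zero gives the inequality. Continuity holds because $u(\lambda)$ is the unique minimizer of a jointly continuous function over a fixed compact set.

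(c) Since $q$ is odd, all real $a,b$ satisfy
$$|a^q-b^q|\ge2^{1-q}|a-b|^q. \tag{8}$$
Integrating gives $b^p-a^p-pa^q(b-a)\ge2^{2-p}|b-a|^p$. The data term is convex and $\nabla L_\lambda(w_\lambda)=0$, so
$$2^{2-p}\theta^{2p}\|u^s-u\|_\infty^p\le2^{2-p}\|w^s_\lambda-w_\lambda\|_p^p\le\Delta_\lambda\le\varepsilon L_\lambda(0)\le\varepsilon K^{p+1}/\theta .$$
Hence $\|u^s-u\|^p_\infty\le2^{p-2}K^{p+1}\theta^{p+1}\le\theta^p$. ∎

**Dataset Construction.** Let $r$ be a sufficiently large integer in terms of $p$. Put
$$\delta=r^{-2p},\qquad K=\delta^{-3},\qquad\tau_i=0.6+\frac{i}{5r}\quad(i\in[r]).$$
The network has the following layers.

- Layer $0$ has one variable $u_0$, whose only form is the constant $1$. Put $A_1=u_0$.
- Layer $\ell\in[q]$ has a variable $u_{\ell,b}$ for each of the $4r$ numbers $b\in\{\tau_i\pm\delta^3,\ \tau_i\pm\delta^6:i\in[r]\}$. The two forms of $u_{\ell,b}$ are $A_\ell$ and the constant $-b^{1/q}$. From these variables we define
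$$W_{\ell,i}=\frac{u_{\ell,\tau_i-\delta^3}-u_{\ell,\tau_i+\delta^3}}{2\delta^{3/q}},\qquad A_{\ell+1}=\sum_{i=1}^r\frac{u_{\ell,\tau_i-\delta^6}-u_{\ell,\tau_i+\delta^6}}{\delta^{6/q}} .$$
- Layer $p$ has variables $z_1,\dots,z_r$. Each $z_k$ has the $r^q$ forms $W_{\mathbf i}=W_{1,i_1}+\dots+W_{q,i_q}$, where $\mathbf i\in[r]^q$. We call the corresponding $r^p$ data points *probes* and index them by $(\mathbf i,k)$.

This is a network of size $K$ with $1+4qr+r\le4pr$ variables. We take $\theta=K^{-C'}$, where $C'=C'(p)$ is sufficiently large.

The idea is as follows. The form $W_{\ell,i}$ is a bump that detects whether the input of layer $\ell$ is near $\tau_i$. The form $A_{\ell+1}$ is a sum of much narrower bumps. It drives the next layer through all of its states while the wider bump barely moves. The path therefore runs through all $r^q$ joint states, like an odometer.

**Lemma 10.** *For every $\mathbf j\in[r]^q$ there is $\lambda\in[1,2]$ such that, at $u(\lambda)$,*
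$$\big|W_{\ell,i}-\lambda^{-1/q}\,\mathbb 1[i=j_\ell]\big|\le2\delta\qquad\text{for all }\ell\in[q],\ i\in[r].$$

*Proof.* Let $\beta(x)=\frac12\big((x+1)^{1/q}-(x-1)^{1/q}\big)$. This function is positive, and
$$|\beta(x)-1|\le|x|\ \text{ for }|x|\le1,\qquad\beta(x)\le|x|^{-1/2}\ \text{ for }|x|\ge2. \tag{9}$$
The first bound holds because $(1\pm x)^{1/q}$ lies between $1$ and $1\pm x$. For the second, the mean value theorem and $q\ge3$ give $\beta(x)\le\frac13(|x|-1)^{-2/3}$. This is the step that fails for ridge regression, where $\beta\equiv1$.

Let $t_\ell(\lambda)=A_\ell(u(\lambda))^q$, a continuous function on $[1,2]$. Lemma 9(b) gives $|\lambda t_1-1|\le\delta$ and $|\lambda u_{\ell,b}^q-(t_\ell-b)|\le\theta K^C$. By (8),
$$\big|u_{\ell,b}-\lambda^{-1/q}(t_\ell-b)^{1/q}\big|\le2(\theta K^C)^{1/q}\le\delta/K .$$
It follows that
$$\Big|W_{\ell,i}-\lambda^{-1/q}\beta\Big(\frac{t_\ell-\tau_i}{\delta^3}\Big)\Big|\le\delta,\qquad\Big|A_{\ell+1}-2\lambda^{-1/q}\sum_i\beta\Big(\frac{t_\ell-\tau_i}{\delta^6}\Big)\Big|\le\delta. \tag{10}$$

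We construct closed intervals $[1,2]=I_0\supseteq I_1\supseteq\dots\supseteq I_q$ such that, for each $\ell\in[q]$, the image $t_\ell(I_{\ell-1})$ contains $[0.6,0.9]$ and the claimed bounds for layer $\ell$ hold throughout $I_\ell$. The condition on $t_1(I_0)$ follows from $|\lambda t_1-1|\le\delta$.

Given $I_{\ell-1}$, continuity provides a closed subinterval $I_\ell$ with
$$t_\ell(I_\ell)=[\tau_{j_\ell},\ \tau_{j_\ell}+\delta^4].$$
On $I_\ell$ we have $|t_\ell-\tau_{j_\ell}|\le\delta^4$, and $|t_\ell-\tau_i|\ge\delta$ for $i\ne j_\ell$. So (9) and (10) give the bounds for layer $\ell$.

At a point of $I_\ell$ where $t_\ell=\tau_{j_\ell}$, (10) gives $A_{\ell+1}\ge2^{2/3}-\delta\ge1$. At a point where $t_\ell=\tau_{j_\ell}+\delta^4$, every argument of $\beta$ in the sum has absolute value at least $\delta^{-2}$, so $|A_{\ell+1}|\le(2r+1)\delta\le1/2$. By the intermediate value theorem, $t_{\ell+1}(I_\ell)$ contains $[0.6,0.9]$. This completes the induction, and any $\lambda\in I_q$ proves the lemma. ∎

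**Theorem 11.** *For every even $p\ge4$ there is $C_p$ with the following property. For all sufficiently large $d$, there is a dataset in $\mathbb R^d$ with $\|X\|\le1$ on which every $\varepsilon$-path coreset with $\varepsilon\le d^{-C_p}$ has at least $\lfloor d/(4p)\rfloor^p$ points. This holds even if the guarantee is required only for $\lambda\in[1,2]$.*

*Proof.* Use the dataset above with $r=\lfloor d/(4p)\rfloor$, padded with zero columns. Lemma 9(a) gives $\|X\|\le1$. Choose $C_p=6p(3p+2)C'$, so that $d^{-C_p}\le\theta^{3p+2}$. Let $s$ be an $\varepsilon$-path coreset. We show that every probe has nonzero weight.

Define the $r^q\times r^q$ matrix
$$\Gamma_{\mathbf j\mathbf i}=\Big(\sum_{\ell=1}^q\mathbb 1[i_\ell=j_\ell]\Big)^q .$$
Expanding the power writes $\Gamma$ as a sum of Kronecker products of identity matrices and all-ones matrices. Every term is positive semidefinite, and $q!$ of the terms equal the identity. So $\Gamma\succeq I$.

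Fix $k\in[r]$ and put $\sigma_{\mathbf i}=s_{(\mathbf i,k)}-1$. For $\mathbf j\in[r]^q$, take $\lambda$ from Lemma 10, and write $u=u(\lambda)$ and $u^s=u^s(\lambda)$. In (6), the variable $z_k$ occurs only in its own probes and its own penalty term. Its optimality conditions in the full and the weighted problem are therefore
$$\lambda z_k^q=\sum_{\mathbf i}\big(W_{\mathbf i}(u)-\theta z_k\big)^q,\qquad\lambda(z^s_k)^q=\sum_{\mathbf i}s_{(\mathbf i,k)}\big(W_{\mathbf i}(u^s)-\theta z^s_k\big)^q. \tag{11}$$

By Lemma 9(b) and (c), the two left sides differ by at most $\theta K^{O_p(1)}\le\delta$. For the same reason, $\theta|z_k|$, $\theta|z_k^s|$ and $|W_{\mathbf i}(u^s)-W_{\mathbf i}(u)|$ are all at most $\delta$. By Lemma 10, the $q$-th power with index $\mathbf i$ in either sum then equals $\Gamma_{\mathbf j\mathbf i}/\lambda+O_p(\delta)$. Subtracting the two equations gives
$$|(\Gamma\sigma)_{\mathbf j}|\le O_p(\delta)\Big(r^q+\sum_{\mathbf i}s_{(\mathbf i,k)}\Big)\le O_p(\delta r^q)\,(1+\|\sigma\|).$$
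This holds for all $r^q$ indices $\mathbf j$, so
$$\|\sigma\|\le\|\Gamma\sigma\|\le O_p(\delta r^{3q/2})(1+\|\sigma\|).$$
Since $\delta r^{3q/2}\le r^{-p/2}$, we get $\|\sigma\|<1$ for large $r$. Hence $s_{(\mathbf i,k)}>0$ for all $\mathbf i$ and $k$. ∎

The theorem remains true if the coreset may also reweight the penalty to $\lambda\sum_v\gamma_vw_v^p$ with fixed $\gamma_v>0$, in the spirit of [1]. Lemma 9(c) uses only the loss on the full data, and in (11) it suffices to divide the probe weights by the weight of $z_k$.

A polynomially small $\varepsilon$ is necessary in Theorem 11. By [7], $O_p(d^{p/2}/\varepsilon^2)$ points always suffice, so $C_p\ge p/4$.

## 4 Conclusion

We studied how much of an accurate coreset is needed to recover the trained models for all regularization parameters. For ridge regression the answer is $\Theta(d\min\{d,T(\kappa,\varepsilon)\})$. This size is logarithmic in the accuracy, and it decreases with the regularization at an explicit rate. For even $p\ge4$, the full order $d^p$ is needed already at inverse polynomial accuracy. We did not optimize the exponent $C_p$, and the exact trade-off between size and accuracy for $p\ge4$ remains open.

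## A Missing Proofs

### A.1 Proof of Lemma 2

We follow the iteration of [19, 20], keeping track of the number of linear constraints. Start from $s=\mathbf 1$. Let $m_0=\max\{5b,\ Ck/\delta^2\}$, where $C$ is a large absolute constant.

Suppose that the support of $s$ has size $m>m_0$ and that $\sum_is_iu_iu_i^\top\preceq2I$. Apply Theorem 1 on the support, with
$$A_i=\tfrac12s_iu_iu_i^\top,\qquad\mathcal H=\Big\{\chi:\sum_i\chi_is_ig_i=0\Big\}.$$
This is allowed because $\dim\mathcal H\ge m-b\ge4m/5$. After replacing $\chi$ by $-\chi$ if necessary, at least $c_0m$ of its coordinates equal $-1$, where $c_0\in(0,1)$ is an absolute constant.

Replace each $s_i$ by $s_i(1+\chi_i)$. The weights stay nonnegative and $\sum_is_ig_i$ is unchanged. The support shrinks to at most $(1-c_0)m$. The matrix $\sum_is_iu_iu_i^\top$ changes by at most $32\sqrt{k/m}$ in norm.

The support sizes at which steps are taken decrease geometrically and all exceed $m_0$. So after any number of steps, the total change is at most
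$$\frac{32\sqrt{k/m_0}}{1-\sqrt{1-c_0}}\le\delta .$$
In particular, the condition $\sum_is_iu_iu_i^\top\preceq2I$ persists. The process stops with at most $m_0=O(b+k/\delta^2)$ nonzero weights. ∎
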